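\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{A budget principle for informative simultaneous confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Informative simultaneous confidence intervals (SCIs) keep improving as the evidence against a null hypothesis grows. They have been built from families of weighted Bonferroni tests and tuned by simulation, leaving open how many rejections they must cost and which of them is best. We show that no family of tests has to be specified. The levels of $m$ one-sided bounds may be chosen after seeing the data, provided that they sum to at most $\alpha$ and that stronger evidence never lowers a bound. This budget principle holds under arbitrary dependence. Its version for location models says that monotone flat-prior credible bounds are simultaneous confidence bounds. For informative SCIs of step-down type, which include the known graphical ones, the budget condition is also necessary. We then solve the design problem for this class. If the utility of the bounds is a sum of concave functions, optimizing the Bonferroni weights on the observed data retains the coverage and yields the best SCI for every data set. For three or more parameters, no other smooth utility has this property, up to increasing transformations. Finally, we determine the limit of the graphical SCIs as their information weight tends to zero. It differs from the graphical test: each rejected hypothesis withholds its own p-value from the level that it passes on.
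\end{abstract}

\section{Introduction}

\subsection{Informative simultaneous confidence intervals}

A confirmatory trial with hypotheses $H_j:\theta_j\le 0$, $j=1,\ldots,m$, should report effect sizes along with its test decisions \citep{EMA17}. The SCIs of \citet{SB08} and \citet{G08} reproduce the decisions of a stepwise test, but the lower bound $L_j$ of a rejected hypothesis often equals zero however large the estimate is. Informative SCIs avoid this at the expense of some rejections. They were developed for the Holm, hierarchical and fallback tests by \citet{BS14} and \citet{SB14,SB15}, and for the graphical tests of \citet{B09} by \citet{BKS}. Recent work treats group sequential trials \citep{KB26} and algorithms for more general weights \citep{BK26}.

These constructions fix a weighted test for every parameter vector and project the resulting confidence set. They leave three questions open. Which divisions of the level $\alpha$ among the bounds are legitimate? Which rejections are necessarily lost? Is there a best informative SCI, once the value of the bounds to the user is specified? We answer all three by studying the total level at which the reported bounds are computed.

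To fix notation, a \emph{p-value function} is a continuous, strictly increasing map $p_j:\rr\to(0,1)$ with limits $0$ and $1$. Its value $p_j(\mu_j)$ is the p-value for $\theta_j\le\mu_j$, and we put $p_j(-\infty)=0$. We identify the data with $p=(p_1,\ldots,p_m)$, let $\cP$ be the set of all such vectors, and write $p(\mu)=(p_1(\mu_1),\ldots,p_m(\mu_m))$. Inequalities and minima are taken componentwise and pointwise.

A \emph{rule} is a measurable map $L$ from a sample space $\cX\subseteq\cP$ to $[-\infty,\infty)^m$. It rejects $H_j$ if $L_j\ge0$, and its coverage is $\pr(L_j<\theta_j\text{ for all }j)$. Given $\alpha\in(0,1)$, the rule is \emph{valid under arbitrary dependence} if its coverage is at least $1-\alpha$ for every $\theta\in\rr^m$ and every distribution of the data with $\pr(p_j(\theta_j)\le u)\le u$ for all $j$ and $u\in[0,1]$.

\begin{definition}\label{def_inf}
\begin{enumerate}[(a)]
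\item A rule is \emph{monotone} if $\tilde p\le p$ implies $L(\tilde p)\ge L(p)$.
\item For a rule on $\cP$, the bound $L_j$ is \emph{responsive at $p$} if $L_j(p)>-\infty$ and the following holds. For every p-value function $\tilde p_j<p_j$ there is an $\eta>0$ such that $L_j(\hat p)\ge L_j(p)+\eta$ for all $\hat p\in\cP$ with
\[
\hat p_j\le\tilde p_j\qquad\text{and}\qquad \hat p_k\le p_k\ \text{ on }(-\infty,L_k(p)]\ \text{ for all }k\ne j.
\]
\item A rule on $\cP$ is \emph{step-down informative} if it is monotone and, at every $p$, all its finite bounds are responsive.
\end{enumerate}
\end{definition}

\begin{remark}
\citet{BKS} require that a finite bound increases strictly with the evidence against its hypothesis. Part (b) adds the step-down property: an increase is guaranteed however large the p-values of the other, unrejected shifted hypotheses are. Their intervals have this property by Proposition~\ref{prop_eq}.
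\end{remark}

Our results concern the \emph{budget condition}
\begin{equation}\label{eq_budget}
\sum_{j=1}^m p_j\big(L_j(p)\big)\le\alpha\qquad\text{for all }p\in\cX.
\end{equation}
It says that the SCI is a weighted Bonferroni interval whose weights may depend on the data. In Section~\ref{sec_method} we show that \eqref{eq_budget} is sufficient for the validity of a monotone rule (Theorem~\ref{thm_main}) and necessary for that of a step-down informative rule (Theorem~\ref{thm_nec}). We then construct optimal bounds and determine the utilities for which they exist (Theorems~\ref{thm_opt} and~\ref{thm_only}). Section~\ref{sec_ex} derives the consequences for graphical procedures, and Section~\ref{sec_disc} discusses the scope of the results.

That the graphical SCIs satisfy \eqref{eq_budget} with equality is contained in Lemma~B.1 of \citet{BKS}, where it serves to prove uniqueness of a fixed point. That lemma is our starting point. Monotonicity is also central to the sequential rejection principle (\citealp{GS10}; see also \citealp{H07}), which imposes it on prespecified critical values. Condition \eqref{eq_budget} refers only to the output of a procedure, as does the self-consistency condition of \citet{BR08} for the false discovery rate. Optimal Bonferroni weights go back to \citet{S72}. There, and in \citet{D15}, they are computed from assumed effects or independent prior information. Here they are computed from the data to which they are applied.

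\subsection{Informative intervals for graphical test procedures}\label{sec_graph}

A complete graph consists of levels $\alpha_j\ge0$ with sum $\alpha$ and weights $g_{jk}\ge0$ with $g_{jj}=0$ and $\sum_kg_{jk}=1$. Fix an information weight $q\in(0,1)$ and put $Q_j=q^{\mu_j\vee0}$ for $\mu\in[-\infty,\infty)^m$. In the dual graph of \citet{BKS}, node $j$ assigns the fraction $Q_j$ of all level that reaches it to the hypothesis $\theta_j\le\mu_j$, and forwards the rest along its arrows. The update step of \citet{B09} eliminates one state of this absorbing Markov chain and preserves the absorbed masses. The resulting local levels are therefore
\begin{equation}\label{eq_flow}
w_j(\mu)=Q_jy_j,\qquad\text{where}\quad y_j=\alpha_j+\sum_{k}g_{kj}(1-Q_k)y_k .
\end{equation}
Since all $Q_k>0$, the linear system has a unique solution, given by a Neumann series. Hence the $w_j$ are continuous and sum to $\alpha$, and $w_j$ is non-decreasing in $\mu_k$ for $k\neq j$. By Theorem~2.3 and equation (B.1) of \citet{BKS}, their bounds $L^q$ satisfy $p(L^q)=w(L^q)$.

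\section{The method}\label{sec_method}

\subsection{The budget principle}

We state the principle in a form that can also use knowledge about the dependence.

\begin{assumption}\label{ass}
The sample space $\cX$ is closed under finite minima. The function $B:[0,1]^m\to[0,\infty)$ is continuous and non-decreasing with $B(c)\ge\max_jc_j$. For every $\theta$ and every distribution in the model with parameter $\theta$,
\[
\pr\big(p_j(\theta_j)\le c_j\text{ for some }j\big)\le B(c)\qquad\text{for all }c\in[0,1]^m.
\]
\end{assumption}

The first requirement holds for $\cX=\cP$. It also holds for a location model $p_j(\mu_j)=1-F_j(x_j-\mu_j)$, $x\in\rr^m$, where minima of p-value functions correspond to maxima of estimates. Under arbitrary dependence one takes $B(c)=\sum_jc_j$.

\begin{theorem}[Budget principle]\label{thm_main}
Under Assumption~\ref{ass}, every monotone rule with $B\big(p(L(p))\big)\le\alpha$ for all $p\in\cX$ has coverage at least $1-\alpha$. In particular, a monotone rule satisfying \eqref{eq_budget} is valid under arbitrary dependence.
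\end{theorem}

\begin{proof}
Fix $\theta$ and let $E_j=\{p\in\cX:L_j(p)\ge\theta_j\}$. It suffices to find a non-random vector $c$ with
\begin{equation}\label{eq_box}
\bigcup_jE_j\subseteq\{p:p_k(\theta_k)\le c_k\text{ for some }k\}\qquad\text{and}\qquad B(c)\le\alpha.
\end{equation}
For $c\in[0,\alpha]^m$ define
\[
d_j(c)=\sup_{p\in E_j}\min_k\big(p_k(\theta_k)-c_k\big),\qquad T_j(c)=\max\{0,\,c_j+d_j(c)\},
\]
with $\sup\emptyset=-\infty$. Every $p\in E_j$ satisfies $p_j(\theta_j)\le p_j(L_j(p))\le\alpha$. Taking $k=j$ in the minimum thus gives $T_j(c)\le\alpha$. Each $d_j$ is either Lipschitz or identically $-\infty$. So $T$ maps $[0,\alpha]^m$ continuously into itself, and by Brouwer's theorem it has a fixed point $c$.

From $T_j(c)=c_j$ we get $d_j(c)\le0$ for all $j$. This is the inclusion in \eqref{eq_box}.

Let $J=\{j:c_j>0\}$. If $J$ is empty, then $B(c)=B(0)\le\alpha$. Otherwise fix $\delta>0$. For $j\in J$ we have $d_j(c)=0$, so there is a $p^{(j)}\in E_j$ with $p^{(j)}_k(\theta_k)\ge c_k-\delta$ for all $k$. The data set $p^*=\min_{j\in J}p^{(j)}$ belongs to $\cX$. By monotonicity it lies in every $E_j$, $j\in J$. Hence
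\[
p^*_j\big(L_j(p^*)\big)\ge p_j^*(\theta_j)\ge c_j-\delta\qquad\text{for all }j\in J.
\]
The budget at $p^*$ yields $B\big((c_1-\delta)^+,\ldots,(c_m-\delta)^+\big)\le\alpha$. Letting $\delta\to0$ completes the proof.
\end{proof}

The fixed point is a common boundary point of the error regions, in the spirit of the lemma of \citet{KKM}. It supplies the local test at $\theta$ that the projection method would require the user to specify. No continuity of $L$ is needed, so the principle also covers multiple tests.

\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
\item Let $P_1,\ldots,P_m$ be valid p-values for any $m$ hypotheses. Let $R(P)$, $P\in[0,1]^m$, be a rejection set that does not shrink when p-values decrease. If $\sum_{j\in R(P)}P_j\le\alpha$ for all $P$, then $R$ strongly controls the familywise error rate at level $\alpha$ under arbitrary dependence.
\item Let $X=\theta+\eps$, where $\eps$ has any known joint distribution with continuous, strictly increasing marginal distribution functions $F_j$. Let every $L_j(x)$ be non-decreasing in all coordinates of $x$. If $\prod_j(L_j(x),\infty)$ has flat-prior posterior probability at least $1-\alpha$ for every $x$, then it has coverage at least $1-\alpha$ for every $\theta$.
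\end{enumerate}
\end{corollary}

\begin{proof}
For (a), repeat the proof above with $j$ and $k$ ranging over the true hypotheses, with $E_j=\{P:j\in R(P)\}$, and with $P_k$ in place of $p_k(\theta_k)$. For (b), take $B(c)=\pr(1-F_j(\eps_j)\le c_j\text{ for some }j)$. The posterior is the distribution of $x-\eps$, so $B(p(L))$ is the posterior probability that $\theta_j\le L_j$ for some $j$.
\end{proof}

\begin{remark}
For $m=1$, part (b) is the classical agreement of one-sided Bayesian and frequentist inference (see \citealp{CB87}). For $m>1$ the shape of the credible rectangle may depend on the data, and monotonicity in the \emph{other} coordinates is essential. For example, giving the whole level to the smallest p-value respects the budget, but can have error rate $\min(1,m\alpha)$.
\end{remark}

\subsection{Necessity of the budget}

The next theorem, proved in Appendix~\ref{app_nec}, says that every responsive bound must be paid for in full.

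\begin{theorem}\label{thm_nec}
Let $L$ be a rule on $\cP$ that is valid under arbitrary dependence, and let $J(p)$ be the set of indices whose bounds are responsive at $p$. Then
\[
\sum_{j\in J(p)}p_j\big(L_j(p)\big)\le\alpha\qquad\text{for all }p\in\cP.
\]
Consequently, a step-down informative rule is valid under arbitrary dependence if and only if it satisfies \eqref{eq_budget}.
\end{theorem}

The compatible bounds of \citet{SB08} can exceed the budget because bounds that stick at zero are not responsive. We now show how step-down informative rules arise. The comparison in the following proof is adapted from the uniqueness argument of \citet{BKS}.

\begin{proposition}\label{prop_eq}
Let $D$ be $\rr^m$ or $[-\infty,\infty)^m$. Let $w:D\to[0,\alpha]^m$ be continuous with $\sum_jw_j=\alpha$, and let $w_j$ be non-decreasing in $\mu_k$ for all $k\ne j$. Suppose that $p(L)=w(L)$ has a solution $L\in D$ for every $p\in\cP$. Then the solution is unique and defines a step-down informative rule that satisfies \eqref{eq_budget} with equality. This applies to the graphical bounds $L^q$.
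\end{proposition}

\begin{proof}
Equality in \eqref{eq_budget} is immediate. We claim that, for $\mu\in D$,
\begin{equation}\label{eq_comp}
p(\mu)\le w(\mu)\quad\Longrightarrow\quad\mu\le L.
\end{equation}
Indeed, $\tau=\mu\vee L$ agrees in coordinate $j$ with $\mu$ or with $L$ and dominates both, so $p_j(\tau_j)\le w_j(\tau)$. Thus $\sum_jp_j(\tau_j)\le\alpha=\sum_jp_j(L_j)$, which forces $\tau=L$.

Uniqueness follows from \eqref{eq_comp}. So does monotonicity, because $\tilde p\le p$ gives $\tilde p(L(p))\le w(L(p))$.

Finally, let $L=L(p)$, $L_j>-\infty$ and $\tilde p_j<p_j$. By continuity there is an $\eta>0$ such that $\mu=L+\eta e_j$ satisfies $\tilde p_j(\mu_j)\le w_j(\mu)$, where $e_j$ is the $j$th unit vector. For $\hat p$ as in Definition~\ref{def_inf}(b) and $k\ne j$ we have $\hat p_k(\mu_k)\le p_k(L_k)=w_k(L)\le w_k(\mu)$. Hence $L(\hat p)\ge\mu$ by \eqref{eq_comp}.
\end{proof}

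\begin{remark}\label{rem_cont}
The budget also binds every SCI obtained by projection from Bonferroni tests whose levels $w_j(\mu)$ are continuous on $\rr^m$, whether or not they are monotone. To see this, let $0<\delta<1-\alpha$ and apply Brouwer's theorem to $a\mapsto w(p^{-1}(a))+(\delta,\ldots,\delta)$ on $[\delta,\alpha+\delta]^m$. This gives a $\mu$ with $p_j(\mu_j)=w_j(\mu)+\delta$ for all $j$. This $\mu$ is not rejected, so $L\le\mu$ and $\sum_jp_j(L_j)\le\alpha+m\delta$. Now let $\delta\to0$. In particular, \eqref{eq_budget} holds for the penalized Bonferroni SCIs of \citet{BS14} and the continuously weighted Holm procedure of \citet{BK26}.
\end{remark}

\subsection{Optimal confidence bounds}\label{sec_opt}

In this section $\alpha<1/2$. Let $F$ have a positive, continuous, symmetric density $f$ that is strictly decreasing on $[0,\infty)$, as the normal and $t$-distributions do. We consider
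\begin{equation}\label{eq_shift}
p_j(\mu_j)=1-F\Big(\frac{x_j-\mu_j}{s\,\sigma_j}\Big),
\end{equation}
where $x_j$ is an estimate, the $\sigma_j>0$ are known, and the common scale $s>0$ is known or estimated. Let $U(L)$ be the utility of reporting the bounds $L$. By Theorem~\ref{thm_nec}, no valid step-down informative rule can do better at the observed data than a solution of
\begin{equation}\label{eq_opt}
\text{maximize } U(\mu)\quad\text{over all }\mu\in\rr^m\text{ with }\sum_jp_j(\mu_j)\le\alpha.
\end{equation}
Solving \eqref{eq_opt} means inspecting all weighted Bonferroni intervals and reporting the most favorable one. We show that this selection needs no adjustment when
\begin{equation}\label{eq_add}
U(\mu)=\sum_ju_j(\mu_j),\qquad u_j\text{ concave and continuously differentiable},\quad u_j'>0.
\end{equation}
Note that then $u_j(-\infty)=-\infty$. Put $h(a)=f(F^{-1}(1-a))$ and $h(0)=0$. The function $h$ is continuous and strictly increasing on $[0,\alpha]$.

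\begin{algorithm}\label{alg}
Given $p\in\cP$ and small $\lambda>0$, let $L_j(\lambda)$ be the solution of
\[
h\big(p_j(\mu_j)\big)=\lambda\,\sigma_j\,u_j'(\mu_j),\qquad p_j(\mu_j)\le\alpha.
\]
Increase $\lambda$ until $\sum_jp_j(L_j(\lambda))=\alpha$, and report $L^*=L(\lambda)$.
\end{algorithm}

\begin{theorem}\label{thm_opt}
Assume \eqref{eq_add}.
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg} defines a step-down informative rule with finite bounds that is valid under arbitrary dependence.
\item For all data of the form \eqref{eq_shift}, $L^*$ is the unique solution of \eqref{eq_opt}.
\item For all such data, $U(L^*)\ge U(L)$ for every step-down informative rule $L$ that is valid under arbitrary dependence, and for every SCI in Remark~\ref{rem_cont}. The inequality is strict unless $L=L^*$ at these data.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $r_j(\mu_j)=h(p_j(\mu_j))/(\sigma_ju_j'(\mu_j))$ is continuous and strictly increasing on $(-\infty,p_j^{-1}(\alpha)]$, with limit $0$ at $-\infty$. Hence $L_j(\lambda)=r_j^{-1}(\lambda)$ is defined for $0<\lambda\le\min_kr_k(p_k^{-1}(\alpha))$. On this interval $\sum_jp_j(L_j(\lambda))$ increases strictly and continuously from $0$ to at least $\alpha$. So $L^*$ is well defined.

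In the same way, for every $v\in(0,\infty)^m$ there is a unique positive vector $a=A(v)$ with
\begin{equation}\label{eq_A}
\sum_ja_j=\alpha,\qquad h(a_j)=\lambda v_j\ \text{ for all $j$ and some }\lambda>0.
\end{equation}
The map $A$ is continuous by uniqueness and compactness. Lowering $v_k$ raises $\lambda$, and hence raises $a_j$ for $j\ne k$. Since the $u_k'$ are non-increasing, the levels $w(\mu)=A(\sigma_1u_1'(\mu_1),\ldots,\sigma_mu_m'(\mu_m))$ are as required in Proposition~\ref{prop_eq}. By construction $p(L^*)=w(L^*)$. That proposition and Theorem~\ref{thm_main} give (a).

(b) Under \eqref{eq_shift}, $p_j$ is strictly convex where $p_j\le\alpha$, with derivative $p_j'=h(p_j)/(s\sigma_j)$. Thus $u_j'(L_j^*)=(s/\lambda)\,p_j'(L^*_j)$. For feasible $\mu\ne L^*$ we obtain
\[
U(\mu)-U(L^*)\le\frac s\lambda\sum_jp_j'(L_j^*)(\mu_j-L_j^*)<\frac s\lambda\sum_j\big(p_j(\mu_j)-p_j(L_j^*)\big)\le0.
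\]

(c) All these rules satisfy \eqref{eq_budget}, so (b) applies.
\end{proof}

The comparison in (c) holds for each data set. Thus $L^*$ is at least as good as the graphical SCI with the best graph and the best $q$, even if these are selected in hindsight or with knowledge of $\theta$. If $h$ were linear, as it is for exponential tails, the levels would be proportional to $\sigma_ju_j'(\mu_j)$ and would have the form used by \citet{BS14} and \citet{BK26}. The monotonicity of the maximizer has a counterpart in consumer theory, where additive concave utility makes all goods normal (see \citealp{Q07}).

The restriction to \eqref{eq_add} cannot be relaxed. The following theorem is proved in Appendix~\ref{app_only}.

\begin{theorem}\label{thm_only}
Let $m\ge3$, and let $U:\rr^m\to\rr$ be twice continuously differentiable with positive partial derivatives. Consider \eqref{eq_shift} with $F=\Phi$ and known standard errors. The following are equivalent.
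\begin{enumerate}[(a)]
\item For all standard errors there is a rule that solves \eqref{eq_opt} for every $x\in\rr^m$ and has coverage at least $1-\alpha$ under all joint distributions with marginals $X_j\sim N(\theta_j,s^2\sigma_j^2)$, $\theta\in\rr^m$.
\item $U$ is a strictly increasing function of a utility of the form \eqref{eq_add}.
\end{enumerate}
\end{theorem}

Every $\mu\in\rr^m$ with $\sum_jp_j(\mu_j)=\alpha$ is the value at $p$ of a Bonferroni rule with fixed weights, and such rules are step-down informative. A valid step-down informative rule with finite bounds that is best for every data set must therefore solve \eqref{eq_opt}. Hence Theorem~\ref{thm_only} says exactly when such a uniformly best SCI exists for all standard errors. Concavity of $U$ is not enough, as $U(\mu)=-e^{-\mu_1-\mu_2}-e^{-\mu_3}$ shows.

\section{Examples}\label{sec_ex}

\subsection{Graphical procedures with small information weight}

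Write $P_j=p_j(0)$. Every rule within the budget satisfies
\begin{equation}\label{eq_sum}
\sum_{j:\,H_j\text{ rejected}}P_j\le\alpha.
\end{equation}
For $\alpha=0.025$ and $(P_1,P_2)=(0.01,0.02)$, the Holm and fixed sequence tests reject both hypotheses. No step-down informative SCI that is valid under arbitrary dependence can do so.

Decreasing $q$ has been proposed as a way to bring the decisions close to those of the graphical test \citep{BKS,KB26}. By \eqref{eq_sum} a gap remains, and we can describe it exactly. Let $y^*$ be the least solution in $[0,\infty]^m$ of
\begin{equation}\label{eq_net}
y_j=\alpha_j+\sum_kg_{kj}\,(y_k-P_k)^+,\qquad j=1,\ldots,m,
\end{equation}
with $0\cdot\infty=0$. It is the limit of the monotone iteration started at $y=0$. Each node keeps level up to its own p-value and forwards only the excess, as in the divisible sandpile of \citet{LP09}. The next result is proved in Appendix~\ref{app_limit}.

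\begin{proposition}\label{prop_limit}
For every complete graph and every $p\in\cP$ the following holds.
\begin{enumerate}[(a)]
\item If $y_j^*<P_j$, then $L^q_j<0$ for all $q\in(0,1)$.
\item If $y_j^*>P_j$, then $L^q_j>0$ for all sufficiently small $q$.
\end{enumerate}
\end{proposition}

For the fixed sequence, completed by an arrow from $H_m$ to $H_1$, the limiting procedure rejects $H_j$ if $P_1+\cdots+P_j<\alpha$. By \eqref{eq_sum}, no rule within the budget that respects the order can reject $H_j$ if this sum exceeds $\alpha$. Apart from ties, the limit therefore makes all the rejections that are possible in this class. The loss can be large. If all p-values are equal, rejecting all hypotheses requires $P_j\le\alpha/m$, whereas the fixed sequence test requires only $P_j\le\alpha$.

\subsection{Exponential utility}

Consider normal estimates with standard error one, and let $u_j(\mu_j)=-e^{-\kappa\mu_j}$ with $\kappa>0$. Large values of $\kappa$ emphasize the weakest bound. With $z_j=x_j-L_j$, the equations of Algorithm~\ref{alg} state that $z_j^2/2+\kappa z_j-\kappa x_j$ does not depend on $j$. Hence
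\[
L_j^*=x_j+\kappa-\sqrt{2\kappa x_j+C},
\]
where $C$ is determined by $\sum_j\{1-\Phi(\sqrt{2\kappa x_j+C}-\kappa)\}=\alpha$.

For instance, take $\alpha=0.025$, $\kappa=1$ and $x=(2.2,\,4.5,\,5.0)$. Then $C\approx4.95$, the selected levels are about $(0.0198,\,0.0031,\,0.0021)$, and $L^*\approx(0.142,\,1.765,\,2.133)$. The Bonferroni bounds are $(-0.194,\,2.106,\,2.606)$. The Holm test rejects all three hypotheses, but its compatible bound for $\theta_1$ is zero. The optimal rule gives up some precision for the two large effects and obtains three positive bounds.

\section{Discussion}\label{sec_disc}

The budget principle reduces the validation of an SCI to two checks, monotonicity and the sum of the levels actually used. For step-down informative SCIs the second check is also necessary. This identifies the rejections that they must give up and turns their design into the optimization problem \eqref{eq_opt}. When the preferences are additive and concave, it is enough to prespecify the utility. The weights are then determined by the data, without planning alternatives or calibration by simulation. Since the dependence is arbitrary, two-sided intervals are obtained by applying Theorems~\ref{thm_main} and~\ref{thm_opt}(a) to the $2m$ parameters $\theta_j$ and $-\theta_j$.

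\paragraph{Restrictions and outlook.} Theorem~\ref{thm_nec} concerns the model in which only the marginal validity of the p-value functions is assumed. It does not restrict methods that exploit a parametric joint distribution. Its step-down requirement cannot be omitted either. Let all $L_j$ equal the solution $t$ of $\sum_kp_k(t)^2=\alpha^2$. These bounds increase strictly with the evidence and violate \eqref{eq_budget} for $m\ge2$. They are nevertheless valid, because non-coverage implies $p_k(\theta_k)\le\alpha$ for a fixed index $k$ that minimizes $\theta_k$. Accordingly, we do not claim that $L^*$ is optimal among all valid SCIs. It would be of interest to know how much can be gained by informative bounds that use the p-values of unrejected shifted hypotheses.

\appendix

\section{Proof of Theorem~\ref{thm_nec}}\label{app_nec}

We make the errors of the responsive bounds as disjoint as possible. Such couplings are familiar from optimality proofs for the Holm test \citep{GS08}.

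Fix $p$, write $\ell=L(p)$ and $J=J(p)$, and suppose that $\sum_{j\in J}p_j(\ell_j)>\alpha$. Choose $\gamma>0$ so small that the numbers $b_j=p_j(\ell_j-\gamma)$, $j\in J$, still sum to more than $\alpha$. Put $b_j=0$ for $j\notin J$. Apply Definition~\ref{def_inf}(b) with $\tilde p_j=p_j(\cdot-\gamma)$, and take one $\eta>0$ that works for all $j\in J$. Let $\theta_k=\ell_k+\eta$ if $\ell_k$ is finite, and $\theta_k=0$ otherwise.

For each $k$ and $u\in(0,1)$ we define a p-value function $\pi_k^u$ with $\pi_k^u(\theta_k)=u$.
\begin{itemize}
\item If $\ell_k=-\infty$ or $u\le p_k(\theta_k)$, let $\pi_k^u=p_k(\cdot-t)$ with $t=\theta_k-p_k^{-1}(u)$.
\item Otherwise let $\pi_k^u=p_k$ on $(-\infty,\ell_k]$, and $\pi_k^u(\mu)=p_k(\ell_k+\beta(\mu-\ell_k))$ for $\mu>\ell_k$, where $\beta=(p_k^{-1}(u)-\ell_k)/\eta>1$.
\end{itemize}
In all cases $\pi_k^u\le p_k$ on $(-\infty,\ell_k]$. If $j\in J$ and $u\le b_j$, the first case applies with $t\ge\gamma$, and so $\pi_j^u\le\tilde p_j$.

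Let $V$ be uniform on $(0,1)$, and let $V_k$ be the fractional part of $V-\sum_{i<k}b_i$. Each $V_k$ is uniform, and the union of the events $\{V_j\le b_j\}$, $j\in J$, has probability $\min(1,\sum_jb_j)>\alpha$. For the random data $\hat p=(\pi_1^{V_1},\ldots,\pi_m^{V_m})$ the p-values $\hat p_k(\theta_k)=V_k$ are uniform. On $\{V_j\le b_j\}$, responsiveness gives $L_j(\hat p)\ge\ell_j+\eta=\theta_j$. The coverage is thus below $1-\alpha$, a contradiction.

For a step-down informative rule, all $j\notin J(p)$ have $p_j(L_j)=p_j(-\infty)=0$. So validity implies \eqref{eq_budget}, and the converse is Theorem~\ref{thm_main}. \qed

\section{Proof of Theorem~\ref{thm_only}}\label{app_only}

Theorem~\ref{thm_opt} shows that (b) implies (a). Assume (a). We fix $\theta$ and $\sigma$ and let $s\to0$. Write $U_j=\partial_jU$ and $X_j=\theta_j+s\sigma_j\eps_j$, and let $\|\cdot\|$ be the maximum norm. Let $L$ be the rule in (a) and put $Z_j=(X_j-L_j)/(s\sigma_j)$.

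\subsection{The form of the maximizer}

Since $U$ is strictly increasing, the constraint in \eqref{eq_opt} is active. Since $\alpha<1/2$, all $Z_j$ are positive. The Lagrange condition reads $\phi(Z_j)=\lambda\sigma_jU_j(L)$ with $\lambda>0$, where $\phi=\Phi'$. With $A$ from \eqref{eq_A}, this means
\[
Z=\zeta(L),\qquad\zeta_j(\mu)=\Phi^{-1}\big(1-A_j(\sigma_1U_1(\mu),\ldots,\sigma_mU_m(\mu))\big).
\]
The map $\zeta$ does not depend on $s$. It is continuously differentiable by the implicit function theorem, because $h'(a)=\Phi^{-1}(1-a)>0$. We have
\begin{equation}\label{eq_err}
L_j-\theta_j=s\sigma_j\big(\eps_j-\zeta_j(L)\big).
\end{equation}

Next we bound $Z$. Choose $0<K_0\le K_1$ with $K_0\le U_j(\mu)\le K_1$ for all $j$ and $\|\mu-\theta\|\le2$. Let $\|X-\theta\|\le1$ and let $s$ be small. Comparison with the equally weighted Bonferroni bounds gives
\[
U(L)\ge U(X)-sK_1\Phi^{-1}(1-\alpha/m)\sum_k\sigma_k.
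\]
On the other hand, $L\le X$ gives $U(L)\le U(X)-K_0\min(1,s\sigma_jZ_j)$ for each $j$. Hence $Z$ is bounded uniformly in small $s$ and in $\|X-\theta\|\le1$. On this set, \eqref{eq_err} yields
\begin{equation}\label{eq_close}
\|L-\theta\|=O\big(s(1+\|\eps\|)\big).
\end{equation}

\subsection{A necessary condition for coverage}

Put $z_j=\zeta_j(\theta)$ and $D_{jk}=\sigma_k\,\partial_k\zeta_j(\theta)$. We claim that
\begin{equation}\label{eq_sign}
D_{jk}\le0\qquad\text{for all }j\ne k.
\end{equation}
Suppose, say, that $D_{12}>0$. Let $C=\max_j\sum_k|D_{jk}|(1+z_k)$, and put
\[
d_1=C+1-D_{12}M,\qquad d_j=C+1\quad(j\ne1),
\]
where $M\ge1$ is so large that $\sum_j\phi(z_j)d_j<0$.

For small $\eta\in(0,1)$ there is a joint distribution of standard normal $\eps_1,\ldots,\eps_m$ with the following properties.
\begin{enumerate}[(i)]
\item The events $G_j=\{\eps_j>z_j-\eta\}$ are disjoint.
\item On $S_j=\{|\eps_j-z_j|<\eta\}$ all other coordinates lie in $[-1,0]$, except that $\eps_2\in[-M-1,-M]$ on $S_1$.
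\end{enumerate}
To construct it, take $\eta<\min_jz_j$ so small that the required probabilities of the $G_j$ sum to less than one, and those of the $S_j$ to less than the normal mass of each of the two intervals in (ii). Choose disjoint sets $G_j$ with these probabilities in an atomless probability space. Define $\eps_j$ on $G_j$ according to the normal measure on $(z_j-\eta,\infty)$; this fixes $S_j\subseteq G_j$. Next define $\eps_k$ on each $S_j$, $j\ne k$, using part of the normal measure on the prescribed interval. Finally distribute the rest of the normal measure on $(-\infty,z_k-\eta]$ over the set where $\eps_k$ is still undefined.

If $\eps_j\ge z_j+\eta$ and $\|\eps\|\le s^{-1/2}$, then $\zeta_j(L)=z_j+O(s^{1/2})$ by \eqref{eq_close}. So $L_j\ge\theta_j$ for small $s$, by \eqref{eq_err}. On $S_j$ the vector $\eps$ is bounded, and \eqref{eq_err} and \eqref{eq_close} give, uniformly and for small $s$,
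\[
\zeta_j(L)=z_j+s\sum_kD_{jk}(\eps_k-z_k)+o(s)\le z_j+sd_j.
\]
Together, for small $s$ we have $L_j\ge\theta_j$ whenever $\eps_j\ge z_j+sd_j$ and $\|\eps\|\le s^{-1/2}$. These events are disjoint by (i), and $\pr(\|\eps\|>s^{-1/2})=o(s)$. The probability of non-coverage is therefore at least
\[
\sum_j\big(1-\Phi(z_j+sd_j)\big)-o(s)=\alpha-s\sum_j\phi(z_j)d_j+o(s).
\]
This exceeds $\alpha$ for small $s$, contradicting (a). Thus \eqref{eq_sign} holds for all $\theta$ and $\sigma$.

\subsection{Additivity and concavity}

Fix $k$ and put $b_j=\partial_k\log U_j(\theta)$. Differentiate the identities $\phi(\zeta_j)=\lambda\sigma_jU_j$ and $\sum_j(1-\Phi(\zeta_j))=\alpha$ with respect to $\mu_k$ at $\theta$. Eliminating the derivative of $\log\lambda$ gives
\[
-z_j\,\partial_k\zeta_j(\theta)=b_j-\bar b,\qquad\bar b=\frac{\sum_lb_l\,\phi(z_l)/z_l}{\sum_l\phi(z_l)/z_l}.
\]
By \eqref{eq_sign}, $b_j\ge\bar b$ for $j\ne k$. The $b_j$ do not depend on $\sigma$. Any positive levels $a_j=1-\Phi(z_j)$ with sum $\alpha$ can be produced, by taking $\sigma_j=h(a_j)/U_j(\theta)$. As $a_l\to\alpha$, the other $z_i$ tend to infinity and $\bar b\to b_l$. Since $\theta$ was arbitrary,
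\begin{equation}\label{eq_pde}
\partial_k\log U_j\ge\partial_k\log U_l\quad\text{on }\rr^m,\qquad\text{for all }j\ne k\text{ and all }l.
\end{equation}

The rest is a classical separability argument (compare \citealp{L47}). Let $\rho_{jl}=\log(U_j/U_l)$ for $j\ne l$. By \eqref{eq_pde}, $\rho_{jl}$ depends only on $(\mu_j,\mu_l)$, and $\partial_j\rho_{jl}\le0$. As $m\ge3$, there is a third index $k$. For any such $k$, the identity $\rho_{jl}=\rho_{jk}-\rho_{lk}$ gives $\partial_j\rho_{jl}=\partial_j\rho_{jk}$. This common derivative is thus a continuous function $\gamma_j(\mu_j)\le0$ of $\mu_j$ alone, the same for all $l$. Define concave functions $u_j$ by
\[
u_j'(t)=U_j(0)\exp\Big(\int_0^t\gamma_j(r)\,dr\Big).
\]
Then $\rho_{jl}-\log\{u_j'(\mu_j)/u_l'(\mu_l)\}$ has zero gradient and vanishes at the origin. Hence $U_j(\mu)/u_j'(\mu_j)$ is the same for all $j$. The coordinates $v_j=u_j(\mu_j)$ range over an open box, and in these coordinates $U$ has equal and positive partial derivatives. It is therefore constant on the convex sets $\{\sum_jv_j=\text{const}\}$ and strictly increasing in $\sum_jv_j$. This is (b). \qed

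\section{Proof of Proposition~\ref{prop_limit}}\label{app_limit}

Let $y$ solve \eqref{eq_flow} at $\mu=L=L^q$, and let $v_j=(1-Q_j)y_j$ be the level forwarded by node $j$. Since $p_j(L_j)=Q_jy_j$,
\[
y_j=\alpha_j+\sum_kg_{kj}v_k,\qquad v_j=y_j-p_j(L_j).
\]
If $L_j\le0$, then $v_j=0$ and $y_j\le P_j$. If $L_j>0$, then $y_j\ge p_j(L_j)>P_j$.

(a) Put $v_j^*=(y_j^*-P_j)^+$ and $S=\{j:v_j>v_j^*\}$. For $j\in S$, the value $y^*_j$ is finite and $L_j>0$. Therefore
\[
v_j-v_j^*<y_j-y_j^*\le\sum_{k\in S}g_{kj}(v_k-v_k^*).
\]
If $S$ were non-empty, summing over $j\in S$ would contradict $\sum_jg_{kj}=1$. So $v\le v^*$, and hence $y\le y^*$. Now $L_j\ge0$ implies $P_j\le p_j(L_j)\le y_j\le y_j^*$, which proves (a).

(b) Take any sequence $q\to0$ along which $y$ converges to some $y^0\in[0,\infty]^m$. We show that $v_k\to(y_k^0-P_k)^+$ for each $k$. If $y_k^0=\infty$, this follows from $v_k\ge y_k-\alpha$. Otherwise note that
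\[
v_k=(y_k-P_k)^+-\big(p_k(L_k\vee0)-P_k\big).
\]
Whenever $L_k>0$ we have $q^{L_k}=p_k(L_k)/y_k\ge P_k/y_k$, which stays bounded away from zero. Hence $L_k\vee0\to0$, and the convergence follows.

Thus $y^0$ solves \eqref{eq_net}, and so $y^0\ge y^*$. By compactness, $y_j^*>P_j$ implies $y_j>P_j$ for all sufficiently small $q$. This forces $L_j>0$. \qed

\end{document}
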